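# A Sharp Recovery Threshold for Plug-and-Play Compressed Sensing with Self-Guided Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play (PnP) compressed sensing with a linear denoiser of rank $r$ recovers a signal in the range of the denoiser from $r$ Gaussian measurements, provided that the denoiser is independent of the sensing matrix. In practice, the denoiser is built from a guide signal, and the guide is the previous reconstruction. We ask how many measurements this feedback costs. The signals that lie in the range of their own denoiser form, locally, an $r$-dimensional manifold. Let $\theta_1,\dots,\theta_r$ be the principal angles between this manifold and the range of the denoiser at the ground truth. We prove that the rank is replaced by
$$m_*=\sec^2\theta_1+\dots+\sec^2\theta_r .$$
With slightly more than $m_*$ measurements, the ground truth attracts a suitably damped iteration with high probability. With slightly fewer, almost every nearby guide is driven away, although $r$ measurements still determine the signal locally. We find the sharp threshold for every damping factor and extend the result to PnP-ISTA. Above $m_*$, the energy of weak measurement noise is amplified by the factor $m_*/(m-m_*)$. For a truncated bilateral filter, we compute $m_*$ in closed form and show that $m_*/r$ takes every value in $(1,\infty)$.

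## 1. Introduction

In compressed sensing, a signal $\xi\in\mathbb R^n$ is estimated from
$$b=A\xi+\eta ,$$
where $\eta$ is noise. Throughout, $A\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries. PnP regularizes this problem by using a denoiser in place of a proximal map [1, 2]. A symmetric matrix $W$ with eigenvalues in $[0,1]$ is itself a proximal map [3]. Its regularizer $\Phi_W$ equals $\frac12x^\top(I-W)W^\dagger x$ on the range $\mathcal R(W)$ and $+\infty$ elsewhere. Gavaskar, Athalye and Chaudhury [4] studied the problem
$$\text{minimize }\ \Phi_W(x)\quad\text{subject to }\ \|Ax-b\|\le\delta. \tag{1}$$
For $\eta=0$, $\delta=0$ and $\xi\in\mathcal R(W)$, they proved that the solution is almost surely $\xi$ if $m\ge\operatorname{rank}W$. If $m<\operatorname{rank}W$ and $W\xi\ne\xi$, it is almost surely not $\xi$.

These results require $W$ to be independent of $A$. However, filters such as DSG-NLM [2] and GLIDE [5] are matrices $W(g)$ computed from a guide $g$. Since no clean guide is available, one alternates between reconstructing the signal and rebuilding the denoiser from the reconstruction. This dependence is pointed out in [4, Sec. 5.3], where it is suggested that independence remains a reasonable approximation. We examine that suggestion.

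Let $W(g)$ have rank $r\le m$, and let $P(g)$ be the orthogonal projector onto its range. If $A$ is injective on this range, the solution of (1) for the smallest feasible $\delta$ is
$$\hat x(g)=(AP(g))^\dagger b .$$
The *self-guided iteration* with damping factor $\alpha\in(0,1]$ is
$$x_{t+1}=(1-\alpha)P(x_t)x_t+\alpha\,\hat x(x_t). \tag{2}$$
For $\alpha=1$, each reconstruction is simply the next guide. We also consider PnP-ISTA with the denoiser rebuilt at every step:
$$x_{t+1}=P(x_t)\big(x_t-\tau A^\top(Ax_t-b)\big). \tag{3}$$
Here the nonzero eigenvalues of the denoiser are set to one, since shrinkage within its range would in general prevent exact recovery.

Every fixed point of (2) or (3) lies in the set of *self-consistent* signals,
$$\mathcal M=\{x:\ x\in\mathcal R(W(x))\}.$$
Thus $\xi\in\mathcal M$ is the counterpart of the hypothesis $\xi\in\mathcal R(W)$. Under it, and without noise, the theorem of [4] says that $\xi$ is almost surely a fixed point of (2) once $m\ge r$. A fixed point is useful only if an imperfect guide leads to it. This raises two questions.

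1. **Exact recovery.** How many measurements are needed for the iteration to converge to $\xi$ from every sufficiently accurate guide?
2. **Robust recovery.** By how much does the feedback amplify measurement noise?

Both answers are governed by one geometric quantity $m_*\ge r$. We prove a sharp threshold for (2) at every $\alpha$ (Theorem 2.2), whose infimum over $\alpha$ is $m_*$ (Proposition 2.1). The same number governs (3) with a small step size (Theorem 2.3) and determines the noise amplification (Theorem 2.4). All iterations use the same matrix $A$. To our knowledge, no measurement threshold was previously known for these iterations.

Section 2 states the results, and Section 3 proves them. Section 4 evaluates the threshold for a bilateral filter. Section 5 discusses earlier work, an extension, and the limits of the analysis.

## 2. Exact and Robust Recovery

Let $1\le r\le m\le n$ and $r<n$. Fix $\xi\in\mathcal M$. We assume that $g\mapsto W(g)$ is deterministic and $C^1$ near $\xi$, and that its values are symmetric matrices of rank $r$ with eigenvalues in $[0,1]$. Then $P(g)$ is also $C^1$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

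Let $B$ be the Jacobian of $g\mapsto P(g)\xi$ at $g=\xi$. Our standing assumption is that, for some $L\ge1$ and $q\in(0,1)$,
$$\|B^j\|\le Lq^j\qquad(j\ge1). \tag{4}$$
Such $L$ and $q$ exist exactly when $B$ has spectral radius below one. Since $\hat x(g)=P(g)\xi$ for $A=I$ and $\eta=0$, this says that self-guidance is linearly stable when the whole signal is observed.

Put $P=P(\xi)$. Let the columns of $U$ and $V$ be orthonormal bases of the range and the null space of $P$. Differentiating $P(g)^2\xi=P(g)\xi$ gives $PB=0$. Hence $B$ is determined by $B_1=V^\top BU$ and $B_2=V^\top BV$. Define
$$H(z)=z(I-zB_2)^{-1}B_1=\sum_{j\ge1}z^jV^\top B^jU,\qquad w_\alpha(z)=\frac{\alpha}{1-(1-\alpha)z},$$
and
$$m_*=r+\|H(1)\|_F^2,\qquad m_\alpha=r+\max_{|z|=1}|w_\alpha(z)|^2\|H(z)\|_F^2 . \tag{5}$$
These numbers do not depend on $A$.

**Proposition 2.1.**

(i) *Near $\xi$, the set $\mathcal M$ is a $C^1$ manifold of dimension $r$. If $\theta_1,\dots,\theta_r$ are the principal angles between its tangent space at $\xi$ and $\mathcal R(W(\xi))$, then $m_*=\sum_i\sec^2\theta_i$.*

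(ii) *Almost surely, $\xi$ is an isolated point of $\{x\in\mathcal M:Ax=A\xi\}$.*

(iii) *The number $m_\alpha$ is nondecreasing in $\alpha$, and $m_\alpha\ge m_*$. There is $C_1=C_1(L,q)$ such that $m_\alpha\le\max\{m_*,(1+C_1\alpha^2)r\}$ for $\alpha\le1/2$.*

In particular, if $m_*>r$, then $m_\alpha=m_*$ for all sufficiently small $\alpha$.

We call a fixed point *attracting* if the Jacobian of the iteration there has spectral radius below one, and *expelling* if the spectral radius exceeds one. In the first case, all nearby orbits converge to it geometrically. In the second, there is a ball around it that almost every orbit starting in the ball leaves (Lemma A.1).

**Theorem 2.2.** *Let $\eta=0$, $\alpha\in(0,1]$ and $\epsilon\in(0,1)$. There is $c=c(L,q,\alpha)>0$ such that the following hold with probability at least $1-ne^{-c\epsilon^3m}$.*

(i) *If $m\ge(1+\epsilon)m_\alpha$, then $\xi$ is an attracting fixed point of (2).*

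(ii) *If $r\le m\le(1-\epsilon)m_\alpha$, then $\xi$ is an expelling fixed point of (2).*

For fixed $L,q,\alpha$, the transition therefore occurs in a window of width $O(m^{2/3}\ln^{1/3}n)$ around $m_\alpha$. Between $r$ and $(1-\epsilon)m_*$, the data determine the signal locally, and the ideal denoiser $W(\xi)$ recovers it exactly. Yet rebuilding the denoiser spoils almost every nearby guide, however accurate it is.

The number $m_*$ does not depend on solving (1) completely at each step.

**Theorem 2.3.** *Let $\eta=0$, $\tau\in(0,1/5]$ and $\epsilon\in(0,1)$. There is $c=c(L,q,\tau,\epsilon)>0$ such that the following hold with probability at least $1-ne^{-cm}$.*

(i) *If $m\ge(1+\epsilon)m_{5\tau}$, then $\xi$ is an attracting fixed point of (3).*

(ii) *If $(1+\epsilon)r\le m\le(1-\epsilon)m_*$, then $\xi$ is an expelling fixed point of (3).*

We next allow noise. We also allow $\hat x(g)$ in (2) to be replaced by the penalized reconstruction
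$$\hat x_\lambda(g)=\arg\min_x\ \tfrac12\|Ax-b\|^2+\lambda\Phi_{W(g)}(x),\qquad \hat x_0=\hat x .$$

**Theorem 2.4.** *Almost surely, for all sufficiently small $\eta$ and $\lambda\ge0$, iteration (2) has a unique fixed point $x^*$ near $\xi$. It is attracting if $\xi$ is attracting for $\eta=0$, $\lambda=0$, and expelling if $\xi$ is expelling. Moreover,*
$$x^*-\xi=E\eta+o(\|\eta\|)+O(\lambda),$$
*where the matrix $E$ does not depend on $\alpha$.*

*Let $\epsilon,\sigma\in(0,1)$ and $m\ge(1+\epsilon)m_*$. There is $c=c(L,q)>0$ such that, for each fixed $\eta\neq0$, with probability at least $1-ne^{-c\epsilon^3\sigma^2r}$,*
$$(1-\sigma)\frac{m_*}{m-m_*}\le\frac{\|E\eta\|^2}{\|\eta\|^2}\le(1+\sigma)\frac{m_*}{m-m_*}. \tag{6}$$

A denoiser that ignores its guide has $B=0$, and (6) then gives the least-squares factor $r/(m-r)$. In both exact and robust recovery, a self-guided denoiser of rank $r$ thus behaves like an independent denoiser of rank $m_*$.

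## 3. Proofs of Main Results

The auxiliary Lemmas A.1–A.4 are proved in the appendix. A *standard Gaussian* matrix has independent real $N(0,1)$ entries. The letters $C,c$ denote positive constants that may change from line to line and depend only on the parameters named in the statement being proved.

A probability bound $1-ne^{-cx}$ is empty for $x\le(\ln n)/c$. We may therefore assume that $x\ge C_0\ln n$, with $C_0$ as large as needed. This lets us absorb powers of $n$, $1/\epsilon$ and $1/\sigma$ into the exponentials.

### 3.1. Proof of Proposition 2.1

For $x$ near $\xi$, the map $V^\top$ is injective on the null space of $P(x)$. So $\mathcal M$ is locally the zero set of $V^\top(x-P(x)x)$. The derivative of this map at $\xi$ sends $Uu+Vv$ to $(I-B_2)v-B_1u$. By (4), $I-B_2$ is invertible. The implicit function theorem shows that $\mathcal M$ is a manifold whose tangent space is the range of
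$$S=U+VH(1).$$
This space is the graph of $H(1)$ over $\mathcal R(U)$, so the numbers $\tan^2\theta_i$ are the eigenvalues of $H(1)^\top H(1)$. This proves (i). We also note that $\|S\|_F^2=m_*$.

Since $m\ge r$, the matrix $AS$ is almost surely injective. Then $A$ is injective on a neighborhood of $\xi$ in $\mathcal M$, which proves (ii).

For (iii), put $z=e^{i\omega}$ and $x=1-\cos\omega$. Then
$$|w_\alpha(z)|^{-2}=1+2(1-\alpha)x/\alpha^2 .$$
This gives the monotonicity, and taking $z=1$ gives $m_\alpha\ge m_*$. With $H_j=V^\top B^jU$,
$$\|H(z)\|_F^2=\sum_{j,l\ge1}\operatorname{tr}(H_j^\top H_l)\cos((j-l)\omega)\le\|H(1)\|_F^2+C_1rx,$$
where $C_1=L^2\sum_{j,l}(j-l)^2q^{j+l}$. Here we used $|\operatorname{tr}(H_j^\top H_l)|\le rL^2q^{j+l}$ and $1-\cos j\omega\le j^2x$. For $\alpha\le1/2$, it follows that
$$|w_\alpha(z)|^2\|H(z)\|_F^2\le\frac{\|H(1)\|_F^2+C_1rx}{1+x/\alpha^2}\le\max\{\|H(1)\|_F^2,\ C_1\alpha^2r\}.\qquad\square$$

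### 3.2. Proof of Theorem 2.2

We reduce the theorem to locating the zeros of a random determinant. In order to cover Theorem 2.3 as well, we consider two choices of an $\ell\times m$ matrix $K$ and a number $d$:

- **(a)** $\ell=r$, $d=m-r$ and $K=G_1^\dagger$, where $G_1$ is an $m\times r$ standard Gaussian matrix;
- **(b)** $\ell=d=m$ and $K=m^{-1/2}I$.

Let $G$ be an $m\times p$ standard Gaussian matrix independent of $K$, with $p\le n$, and put $Z=KG$. For $\Lambda\ge1$, call a deterministic $p\times\ell$ matrix function $M$ *$\Lambda$-admissible* if it is analytic with $\|M(z)\|\le\Lambda$ on $|z|<1+1/\Lambda$, has real Taylor coefficients, and vanishes at $0$.

**Proposition 3.1.** *Let $M$ be $\Lambda$-admissible and $\epsilon\in(0,1)$. Put*
$$\kappa=\max_{|z|=1}\|M(z)\|_F^2,\qquad \chi(z)=\det(I+ZM(z)).$$
*In both cases (a) and (b), the following hold with probability at least $1-ne^{-c\epsilon^3m}$, where $c=c(\Lambda)>0$.*

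(i) *If $d\ge\kappa+\epsilon m$, then $\chi$ has no zero in $|z|\le1$.*

(ii) *If $d\le\kappa-\epsilon m$, then $\chi$ has a zero in $|z|<1$.*

*Proof.* By adding zero rows to $M$ and independent columns to $G$, we may take $p=n$. The plan is to feed a random impulse into the loop formed by $M$ and $Z$, and to follow it for $k$ steps, where $k$ is a small multiple of $\epsilon^2m$.

*Step 1: parameters.* By Cauchy's estimate, $\|M'(z)\|\le C$ on $|z|\le1+1/(2\Lambda)$. Hence $\|M(z)\|_F^2$ is $Cm$-Lipschitz there. Choose $h=c_0\epsilon\le1/(6\Lambda)$ so that this function changes by at most $\epsilon m/4$ over a distance $3h$. Put $k=\lfloor c_1\epsilon^2m\rfloor$, with $c_1$ so small that the errors in Lemma A.3 satisfy $|e_1|,|e_2|\le\epsilon m/8$.

*Step 2: exposing $G$ one direction at a time.* Let $\gamma_0\sim N(0,I_m)$ be independent of $(K,G)$. Define the meromorphic functions
$$u(z)=(I+ZM(z))^{-1}K\gamma_0,\qquad y(z)=M(z)u(z).$$
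Their Taylor coefficients at $0$ are real and satisfy $u_0=K\gamma_0$, $y_0=0$, and
$$y_t=\sum_{j=1}^tM_ju_{t-j},\qquad u_t=-KGy_t\qquad(t\ge1).$$
Choose orthonormal vectors $v_1,\dots,v_{k-1}$ by Gram–Schmidt so that $y_t\in\operatorname{span}(v_1,\dots,v_t)$. If $y_t$ gives no new direction, use the first coordinate vector that does. Put $\gamma_t=Gv_t$.

By induction, $v_t$ is a function of $K,\gamma_0,\dots,\gamma_{t-1}$. Given these variables, the restriction of $G$ to the orthogonal complement of $v_1,\dots,v_{t-1}$ is still standard Gaussian. Hence $\Gamma=[\gamma_0,\dots,\gamma_{k-1}]$ is standard Gaussian and independent of $K$. This is the conditioning method of [6, 7].

Put $Y=K\Gamma$, $Q=[v_1,\dots,v_{k-1}]$, and
$$\bar y(z)=\sum_{t<k}y_tz^t,\qquad a(z)=\begin{pmatrix}1\\-Q^\top\bar y(z)\end{pmatrix}\in\mathbb C^k .$$
Since $\bar y=QQ^\top\bar y$, for every complex $z$ we have
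$$Ya(z)=K\gamma_0-Z\bar y(z)=\sum_{t<k}u_tz^t,\qquad \|a(z)\|^2=1+\|\bar y(z)\|^2. \tag{7}$$
Let $f(z)=M(z)Ya(z)=\sum_tf_tz^t$. By (7), $f_t=y_t$ for $t<k$. With $\rho(z)=\sum_{t\ge k}f_tz^t$, we obtain
$$f=\bar y+\rho,\qquad (I+ZM)Ya=K(\gamma_0+G\rho). \tag{8}$$

*Step 3: proof of (i).* Put $s=1+h$. At a fixed point of the circle $|z|=s$, Lemma A.3 gives
$$\|M(z)Y\|^2\le\frac{d-5\epsilon m/8}{d-\epsilon m/8}\le1-\frac\epsilon2 .$$
The same lemma, with $N=I$, gives $\|Y\|^2\le2/\epsilon$. Apply the first bound at $\lceil C\epsilon^{-2}\rceil$ equally spaced points and use the bound on $M'$. Except with probability $C\epsilon^{-2}e^{-k}$, we get $\|M(z)Y\|\le1-\epsilon/8$ on the whole circle.

On this event, Parseval's identity and (7) give the small-gain inequality
$$\sum_{t\ge0}s^{2t}\|f_t\|^2\le(1-\epsilon/8)^2\Big(1+\sum_{t<k}s^{2t}\|f_t\|^2\Big).$$
The left side is therefore at most $8/\epsilon$. By Cauchy–Schwarz,
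$$\sup_{|z|\le1}\|\rho(z)\|\le\delta_k:=C\epsilon^{-1}e^{-c\epsilon k}. \tag{9}$$

Now fix any $(K,G)$ for which $\chi$ has a zero $z_1$ with $|z_1|\le1$. Let $w\ne0$ satisfy $w^*(I+ZM(z_1))=0$. Since $K$ has full row rank, the unit vector $e=K^\top w/\|K^\top w\|$ is well defined. If (9) holds, then (8) gives
$$|e^*\gamma_0|\le\|G\|\delta_k .$$
The vector $e$ does not depend on $\gamma_0$, and its real or imaginary part has norm at least $1/\sqrt2$. So this inequality has conditional probability at most $2\|G\|\delta_k$. Since $\mathbb E\|G\|\le n$, the probability that $\chi$ has a zero in the closed disc is at most $C\epsilon^{-2}e^{-k}+2n\delta_k$. This proves (i).

*Step 4: proof of (ii).* Let $z_*$ attain the maximum defining $\kappa$, and put $z_0=(1-3h)z_*$. By Lemma A.3, except with probability $4e^{-k}$,
$$\frac{\|f(z_0)\|^2}{\|a(z_0)\|^2}\ge\frac{d+5\epsilon m/8}{d+\epsilon m/8}\ge1+\frac{4\epsilon}9\ge\Big(1+\frac\epsilon5\Big)^2 .$$
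By (7), $\|a(z_0)\|\ge\max\{1,\|\bar y(z_0)\|\}$. Thus (8) gives
$$\|\rho(z_0)\|\ge\epsilon/5. \tag{10}$$

Let $\Xi$ be the mean of $\|y(z)\|^{1/2}$ over the circle $|z|=1-h$. By Lemma A.4 and Tonelli's theorem, $\mathbb E\,\Xi\le2n^2$ and $\mathbb E\|Y\|^{1/2}\le2n^2$. Hence, except with probability $4n^2e^{-hk/8}$,
$$\Xi^2\le e^{hk/4},\qquad\|Y\|\le e^{hk/4}. \tag{11}$$

Suppose that (10) and (11) hold and that $\chi$ has no zero in $|z|<1$. Then $y$ is analytic in the disc, so $\|y\|^{1/2}$ is subharmonic. Put $s=1-2h$. The Poisson kernel bound gives $\|y(z)\|^{1/2}\le2\Xi/h$ on $|z|=s$. By Parseval's identity and (7),
$$\sum_{t\ge0}s^{2t}\|f_t\|^2\le\Lambda^2\|Y\|^2\Big(1+\sum_{t<k}s^{2t}\|y_t\|^2\Big)\le\Lambda^2\|Y\|^2\big(1+(2\Xi/h)^4\big).$$
Since $|z_0|/s\le1-h$, Cauchy–Schwarz and (11) give
$$\|\rho(z_0)\|\le\Lambda\|Y\|\,(1+4\Xi^2/h^2)\,h^{-1/2}e^{-hk}\le C\epsilon^{-5/2}e^{-hk/2}.$$
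For large $C_0$ this contradicts (10), which proves (ii). $\square$

We now prove the theorem. The matrices $G_1=\sqrt m\,AU$ and $G=\sqrt m\,AV$ are independent and standard Gaussian. So $Z=(AU)^\dagger AV=G_1^\dagger G$ is as in case (a). Almost surely, $AP(g)$ has rank $r$ near $\xi$, and
$$\hat x(g)=P(g)\xi+(AP(g))^\dagger A\big(\xi-P(g)\xi\big).$$
The Jacobian of $\hat x$ at $\xi$ is therefore $B-UZV^\top B$. That of (2) is
$$J=(1-\alpha)P+B-\alpha UZV^\top B .$$

Let $\Delta(z)=I-z((1-\alpha)P+B)$. In the basis $(U,V)$,
$$\Delta(z)=\begin{pmatrix}(1-(1-\alpha)z)I&0\\-zB_1&I-zB_2\end{pmatrix},$$
which is invertible for $|z|\le1$. Using $z(B_1+B_2H(z))=H(z)$, we find that $\alpha zV^\top B\Delta(z)^{-1}U=w_\alpha(z)H(z)$. Sylvester's determinant identity now gives
$$\det(I-zJ)=\det\Delta(z)\,\det\big(I+Z\,w_\alpha(z)H(z)\big). \tag{12}$$

By (4), $M=w_\alpha H$ is admissible with $\Lambda=\Lambda(L,q,\alpha)$. Moreover, $d-\kappa=m-m_\alpha$. This is at least $\epsilon m/2$ in part (i) and at most $-\epsilon m$ in part (ii). The zeros of (12) are the reciprocals of the nonzero eigenvalues of $J$. Both parts therefore follow from Proposition 3.1, applied with $\epsilon/2$. $\square$

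### 3.3. Proof of Theorem 2.3

In both parts, $m\ge(1+\epsilon)r$. With probability at least $1-2e^{-t^2/2}$, the singular values of $G_1=\sqrt m\,AU$ lie in $[\sqrt m-\sqrt r-t,\sqrt m+\sqrt r+t]$ [8]. Hence, except with probability $2e^{-cm}$, the eigenvalues of $\Sigma=G_1^\top G_1/m$ lie in $[c,5]$. We work on this event.

We claim that, except with probability $Ce^{-cm}$,
$$\Big|\,\|H(z)G_1^\dagger\|_F^2-\frac{\|H(z)\|_F^2}{m-r}\Big|\le\frac\epsilon4\qquad\text{for all }|z|=1. \tag{13}$$
Fix $z$. Take an independent $m\times k$ standard Gaussian matrix with first column $\gamma_0$, and put $X=\|H(z)G_1^\dagger\gamma_0\|^2$. Since $\|G_1^\dagger\|\le C/\sqrt m$, Lemma A.2, applied conditionally on $G_1$, shows that $X$ is within $C\sqrt{k/m}$ of the first term in (13). By Lemma A.3, it is also within $C\sqrt{k/m}$ of the second. The exceptional probability is at most $6e^{-k}$. Both terms are $C$-Lipschitz in $z$. Taking $k$ to be a small multiple of $m$ and using a net of $C$ points proves (13).

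In the basis $(U,V)$, the Jacobian of (3) is
$$J=\begin{pmatrix}I-\tau\Sigma&-\tau(AU)^\top AV\\B_1&B_2\end{pmatrix}.$$
A Schur complement and Sylvester's identity give
$$\det(I-zJ)=\det(I-zB_2)\,\det\big(I-z(I-\tau\Sigma)\big)\,\det\big(I+AV\,M(z)\big),$$
where
$$M(z)=z\tau H(z)\big(I-z(I-\tau\Sigma)\big)^{-1}(AU)^\top .$$
The first two factors do not vanish on $|z|\le1$. Conditionally on $G_1$, the function $M$ is admissible with $\Lambda=\Lambda(L,q,\tau,\epsilon)$, and $Z=AV$ is as in case (b).

For $|z|=1$, we have $MM^*=H\,\varphi(\Sigma)H^*$ with $\varphi(s)=|w_{\tau s}(z)|^2/s$. Since $|w_\alpha(z)|$ is nondecreasing in $\alpha$,
$$\|M(z)\|_F^2\le m\,|w_{5\tau}(z)|^2\,\|H(z)G_1^\dagger\|_F^2 ,$$
with equality at $z=1$.

In part (i), $(m_{5\tau}-r)/(m-r)\le1-\epsilon/2$, so (13) gives $\kappa\le(1-\epsilon/4)m$. In part (ii), $(m_*-r)/(m-r)\ge1+\epsilon$, so (13) at $z=1$ gives $\kappa\ge(1+\epsilon/4)m$. Proposition 3.1, with $d=m$ and $\epsilon/4$, completes the proof. $\square$

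### 3.4. Proof of Theorem 2.4

Write $H=H(1)$, and let $G_1,G,Z$ be as at the end of Section 3.2. We have
$$\hat x_\lambda(g)=\Big(P(g)A^\top AP(g)+\lambda\big(W(g)^\dagger-P(g)\big)\Big)^\dagger P(g)A^\top b .$$
The matrix being inverted has constant rank near $(g,\lambda)=(\xi,0)$, so this expression is $C^1$ in $(g,\eta,\lambda)$. The determinant $\det(I+ZH)$ is a nonzero polynomial in $G$. By (12), $I-J$ is thus almost surely invertible. The implicit function theorem and the continuity of the spectral radius give the assertions about $x^*$.

A fixed point satisfies $P(x^*)x^*=x^*$, and hence $x^*=\hat x_\lambda(x^*)$. Differentiate this equation in $\eta$, and write $E\eta=Uu+Vv$. We get $v=B_1u+B_2v$ and $u=(AU)^\dagger\eta-Zv$. Therefore
$$E=S(I+ZH)^{-1}(AU)^\dagger .$$
Replacing $A$ by $OA$, with $O$ orthogonal, replaces $E$ by $EO^\top$. So the law of $\|E\eta\|/\|\eta\|$ does not depend on $\eta$, and we may take $\eta=\gamma_0\sim N(0,I_m)$, independent of $A$. Then
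$$\frac{\|E\gamma_0\|^2}{\|\gamma_0\|^2}=\frac m{\|\gamma_0\|^2}\,\|Su(1)\|^2, \tag{14}$$
where $u(z)$ is the function of Step 2 above for $M(z)=zH$. Here $d-\kappa=m-m_*\ge\epsilon m/2$.

Carry out Steps 2 and 3 with $k=\lfloor c_1\epsilon^2\sigma^2r\rfloor$. The derivation of (9) used only an upper bound on $k$, so it remains valid. Put $a=a(1)$ and $\rho=\rho(1)$. With $\Theta$ as in Lemma A.4, (8) gives
$$Ya-u(1)=(I+ZH)^{-1}Z\rho=(Z-Z\Theta(1)G)\rho .$$
By (9), Lemma A.4 and Markov's inequality, except with probability $n^Ce^{-c\epsilon k}$,
$$\|\rho\|+\|Ya-u(1)\|\le e^{-c\epsilon k}\le c_1/n. \tag{15}$$
Our convention $\epsilon^3\sigma^2r\ge C_0\ln n$ gives $1/n\le\epsilon\sigma$ and $1/n\le\sigma/\sqrt n$.

Apply Lemma A.3 with $N=H$. The errors $e_1,e_2$ are $O(\sqrt{c_1}\,\epsilon\sigma m)$, so $\|HYa\|\le\|a\|$. Moreover, $HYa=\bar y(1)+\rho$ and $\|\bar y(1)\|^2=\|a\|^2-1$. It follows that
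$$\frac1{\|a\|^2}=1-\frac{\kappa+e_1}{d+e_2}+O(\|\rho\|)=\big(1+O(\sqrt{c_1}\,\sigma)\big)\frac{m-m_*}{d}.$$

Next apply Lemma A.3 with $N=S$. Since $\|S\|_F^2=m_*\ge r$ and $e_1=O(\sqrt{kr})$,
$$\|SYa\|^2=\big(1+O(\sqrt{c_1}\,\sigma)\big)\frac{m_*}{d}\|a\|^2=\big(1+O(\sqrt{c_1}\,\sigma)\big)\frac{m_*}{m-m_*}.$$
As $m_*/(m-m_*)\ge1/n$, (15) allows us to replace $Ya$ by $u(1)$ here. Finally, Lemma A.2 gives $\|\gamma_0\|^2/m=1+O(\sqrt{c_1}\,\sigma)$. The implied constants depend only on $L$ and $q$. For small $c_1$, (14) yields (6). $\square$

## 4. The Threshold for a Bilateral Filter

We show that the gap between $r$ and $m_*$ occurs for a simple kernel filter. All values in this section come from closed formulas; they are not simulations.

Divide a signal of length $3N$ into blocks of three samples. For a guide block $g$, put $d_1=g_2-g_1$, $d_2=g_3-g_2$ and $k_i=e^{-d_i^2/2}$. Let $\mathcal L(g)$ be the Laplacian of the three-point path with edge weights $k_1,k_2$. Then $I-\mathcal L(g)/3$ is a bilateral filter in the Laplacian form of [9]. It is symmetric and doubly stochastic, with eigenvalues in $[0,1]$. Following the spectral truncation used in [4], let $W(g)$ be the best rank-$2N$ approximation of the resulting block-diagonal matrix.

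On the mean-zero plane of a block, use polar coordinates $(R,\phi)$ relative to the basis $(-1,0,1)/\sqrt2$, $(1,-2,1)/\sqrt6$. Then $d_2^2-d_1^2=\sqrt3R^2\sin2\phi$. At the unit vector with angle $\psi$, the quadratic form of $\mathcal L(g)$ equals
$$(k_1+k_2)\big(1-\tfrac12\cos2\psi\big)-\tfrac{\sqrt3}2(k_1-k_2)\sin2\psi .$$
Its two eigenvalues on the plane are distinct. The smaller one has direction $\psi\in(-\pi/4,\pi/4)$ given by
$$\tan2\psi=\sqrt3\,\tanh\Big(\tfrac{\sqrt3}4R^2\sin2\phi\Big). \tag{16}$$

Fix $\nu\in(0,1)$. Let $\xi$ consist of $N$ copies of the mean-zero block with $\phi\in(0,\pi/6)$ and
$$\tan2\phi=\sqrt3\,\nu,\qquad\tfrac{\sqrt3}4R^2\sin2\phi=\operatorname{artanh}\nu .$$
For guides near $\xi$, the truncation keeps the constant vector and the direction $\psi$ in every block. At $\xi$, (16) gives $\psi=\phi$. Hence $\xi\in\mathcal M$.

In each block, the differential of $P(g)\xi$ is $R\,d\psi$ times the angular unit vector. Differentiating (16) gives
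$$\partial_\phi\psi=\beta:=\frac{(1-\nu^2)\operatorname{artanh}\nu}{\nu(1+3\nu^2)}\in(0,1),\qquad R\,\partial_R\psi=\sqrt3\,\nu\beta .$$
Thus $B_2=\beta I$, and $B_1$ has $N$ nonzero singular values, all equal to $\sqrt3\nu\beta$. Assumption (4) holds with $L=2$ and $q=\beta$ for every $N$. The function $\|H(z)\|_F^2=3N\nu^2\beta^2/|1-\beta z|^2$ is largest on the unit circle at $z=1$. Consequently, for every $\alpha\in(0,1]$,
$$\frac{m_\alpha}{r}=\frac{m_*}{r}=1+\frac{3\nu^2\beta^2}{2(1-\beta)^2}.$$

| $\nu$ | $3/4$ | $1/2$ | $1/3$ | $1/10$ |
|---|---|---|---|---|
| $\beta$ | 0.211 | 0.471 | 0.693 | 0.964 |
| $m_*/r$ | 1.06 | 1.30 | 1.85 | 12.0 |

The ratio tends to $1$ as $\nu\to1$. It tends to infinity as $\nu\to0$, because $1-\beta\sim11\nu^2/3$. It therefore takes every value in $(1,\infty)$.

For $\nu=1/3$, each block is approximately the ramp $(0,\,0.46,\,1.73)$, up to an additive constant. Here $m_*\approx3.70N$ exceeds $n=3N$, so for large $N$ the signal is expelling with high probability even when $m=n$.

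To obtain a compressive example, append a long constant block and filter it by plain averaging. This adds one to both $r$ and $m_*$. Taking $n=N^2$, for instance, gives $m_*=o(n)$, while the failure probabilities in Section 2 still tend to zero.

## 5. Discussion

### 5.1. Relation to Existing Work

The closest work is [4], whose threshold $r$ is the case $B=0$ of ours. Later results on linear denoisers, such as the global linear convergence proved in [10], also keep the denoiser fixed. For nonlinear denoisers, [11, 12] give sufficient conditions for recovery through contraction and restricted eigenvalue assumptions. They do not give a matching necessary number of measurements. Iteratively reweighted least squares [13] also rebuilds a quadratic regularizer from its iterates, but it decreases an underlying objective, which (2) need not do.

Assumptions of nonexpansiveness or of a symmetric Jacobian exclude the effect found here. The map $D(x)=P(x)x$ has Jacobian $P+B$ at $\xi$, and $\|(P+B)Uu\|^2=\|u\|^2+\|B_1u\|^2$. If $D$ is nonexpansive, or if its Jacobian is symmetric, then $B_1=0$ and $m_*=r$. Section 4 shows that it is not enough for each matrix $W(g)$ to have both properties.

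For approximate message passing, thresholds are tied to the denoising risk [14, 15], and a noise formula of the same shape as (6) is known for convex regularizers [16]. The normalized small-noise risk of $D$ is $\|P+B\|_F^2$, and it does not predict our threshold. In Section 4, it stays below $3r/2$ while $m_*/r$ is unbounded. Instead, $(P+B)^j\to SU^\top$, so $m_*=\|SU^\top\|_F^2$ is the limit of the small-noise risks of the iterates of $D$.

The Frobenius-norm criterion in Proposition 3.1 has a precedent. Ahmadian, Fumarola and Miller [17] derived it by a diagrammatic large-dimension calculation for the spectral support of partially random networks, together with a response formula related to (6). Rigorous results on the extreme eigenvalues of related ensembles include [18, 19]. We needed a finite-sample statement in both directions for $(AU)^\dagger AV$, whose entries are dependent and, when $m=r$, have no mean. Our proof combines Gaussian conditioning [6, 7], the small-gain argument of control theory [20], and the fractional-moment idea of Aizenman and Molchanov [21].

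### 5.2. Extension to Momentum and Averaging

Reusing earlier iterates with constant coefficients does not lower the threshold. Consider
$$x_{t+1}=\sum_{j=0}^{j_0}\big(\varphi_{1j}\,x_{t-j}+\varphi_{2j}\,P(x_{t-j})x_{t-j}+\varphi_{3j}\,\hat x(x_{t-j})\big),$$
where the real coefficients sum to one. Put $\varphi_i(z)=\sum_j\varphi_{ij}z^{j+1}$ and
$$\Delta=(1-\varphi_1)I-\varphi_2P-(\varphi_2+\varphi_3)B .$$
Assume that the scheme is stable for $A=I$, in the sense that $\|\Delta(z)^{-1}\|\le L'$ on $|z|\le1$.

The Jacobian $J$ of the stacked iteration satisfies
$$\det(I-zJ)=\det\Delta\,\det(I+ZM),\qquad M=\varphi_3V^\top B\Delta^{-1}U .$$
A Neumann series extends the bound on $\Delta^{-1}$ to a slightly larger disc, so $M$ is admissible. Since $BS=VH(1)$, we have $\Delta(1)S=\varphi_3(1)U$, and hence $M(1)=H(1)$. By Proposition 3.1(ii), $\xi$ is expelling with probability at least $1-ne^{-c\epsilon^3m}$ whenever $r\le m\le(1-\epsilon)m_*$. Here $c$ depends only on $L$, $L'$ and the coefficients.

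### 5.3. Closing Remarks and Future Work

Our results are local. We do not estimate the basin of attraction, nor do we describe where an expelled orbit goes. The constants deteriorate as $L$ grows or $q$ approaches one, and $L$ may be large if a filter is truncated at a small spectral gap. The proof also uses Gaussianity, so Rademacher, Fourier and whitened measurements are not covered.

The lower bound concerns the iterations considered here. A method that uses the derivative of the denoiser can avoid it. For example, Gauss–Newton on $\mathcal M$ converges locally once $m\ge r$, because $AS$ is injective. It would be useful to know whether practical filters can be designed with small angles $\theta_i$, so that ordinary self-guidance works with nearly $r$ measurements.

## Appendix A. Auxiliary Results

**Lemma A.1.** *Let $F$ be $C^1$ near a fixed point $\xi$, with Jacobian $J$ there. If $J$ has spectral radius below one, all nearby orbits converge to $\xi$ geometrically. If the spectral radius exceeds one, there is a closed ball around $\xi$ such that the points whose orbits stay in it form a Lebesgue null set.*

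*Proof.* Both facts are classical. In the first case, $F$ is a local contraction in a suitable norm.

In the second, write $\mathbb R^n=X_1\oplus X_2$, where $X_1$ corresponds to the eigenvalues of modulus greater than one and $X_2$ to the others. Choose norms and numbers $a_1>a_2>1$ such that $|Jv|\ge a_1|v|$ on $X_1$ and $|Jv|\le a_2|v|$ on $X_2$. Use the maximum of the two norms on $\mathbb R^n$. On a small closed ball, $F-J$ has Lipschitz constant $\delta<(a_1-a_2)/2$.

Suppose two orbits stay in this ball and their difference starts in the cone $|v_1|\ge|v_2|$. The difference remains in the cone and grows by a factor of at least $a_1-\delta>1$ at each step, so it must be zero. Thus the closed set of trapped points meets each translate of $X_1$ at most once. It is null by Fubini's theorem. $\square$

**Lemma A.2.** *Let $N$ be a fixed complex matrix with $\ell$ columns, and let $\Gamma$ be an $\ell\times k$ standard Gaussian matrix. With probability at least $1-2e^{-k}$, every unit vector $a\in\mathbb C^k$ satisfies*
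$$\big|\,\|N\Gamma a\|^2-\|N\|_F^2\big|\le20\sqrt k\,\|N\|\|N\|_F+50k\|N\|^2 .$$

*Proof.* For fixed $a$, the function $\|N\Gamma a\|$ is $\|N\|$-Lipschitz in $\Gamma$ and has mean square $\|N\|_F^2$. By the Gaussian Poincaré and concentration inequalities, it is within $5\sqrt k\|N\|$ of $\|N\|_F$ except with probability $2e^{-8k}$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^{2k}$ points. The norm of the Hermitian matrix $(N\Gamma)^*N\Gamma-\|N\|_F^2I$ is at most twice the largest absolute value of its quadratic form on the net. $\square$

**Lemma A.3.** *Let $K,\ell,d$ be as in case (a) or (b). Let $Y=K\Gamma$, where $\Gamma$ is an independent $m\times k$ standard Gaussian matrix and $k\le m$. Let $N$ be fixed, with $\ell$ columns and $\|N\|\le\Lambda$. With probability at least $1-4e^{-k}$, every nonzero $a\in\mathbb C^k$ satisfies*
$$\frac{\|NYa\|^2}{\|a\|^2}=\frac{\|N\|_F^2+e_1}{d+e_2},$$
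*where $e_1,e_2$ may depend on $a$, and $|e_1|\le C(\sqrt{k\ell}+k)$, $|e_2|\le C\sqrt{km}$, $d+e_2>0$. Here $C=C(\Lambda)$.*

*Proof.* Case (b) is Lemma A.2, with $e_2=0$. In case (a), we use a symmetry of the matrix $t$-distribution due to Dickey [22]. Given $G_1$, the columns of $Y$ are independent with law $N(0,(G_1^\top G_1)^{-1})$. Integrating against the Wishart density shows that $Y$ has density proportional to
$$\det(I_r+YY^\top)^{-(m+k)/2}=\det(I_k+Y^\top Y)^{-((d+k)+r)/2}.$$
The same calculation for the transpose shows that this is also the density of $\Gamma_1(\Gamma_2^\top\Gamma_2)^{-1/2}$, where $\Gamma_1$ and $\Gamma_2$ are independent standard Gaussian matrices of sizes $r\times k$ and $(d+k)\times k$.

In this representation, put $a'=(\Gamma_2^\top\Gamma_2)^{-1/2}a$. The ratio in the lemma equals $\|N\Gamma_1a'\|^2/\|\Gamma_2a'\|^2$. Apply Lemma A.2 to its numerator and denominator. $\square$

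**Lemma A.4.** *In the proof of Proposition 3.1, put $\Theta(z)=M(z)(I+ZM(z))^{-1}K$. For each fixed $|z|\le1$, this matrix is almost surely defined, and each of $X=G,\ Y,\ Z,\ \Theta(z),\ y(z)$ satisfies $\mathbb E\|X\|^{1/2}\le2n^2$.*

*Proof.* We use $\|X\|^{1/2}\le\sum_{i,j}|X_{ij}|^{1/2}$. In case (a), the norm of a row of $K$ is the reciprocal of the distance from one column of $G_1$ to the span of the others. So each entry of $Y$ or $Z$ is a standard normal variable divided by an independent chi variable with $d+1$ degrees of freedom. Its moment of order $1/2$ is at most that of a Cauchy variable, namely $\sqrt2$. The entries of $G$, and those of $Y$ and $Z$ in case (b), are centered normal with variance at most one.

For $\Theta$, condition on $K$ and put $N=M(z)K$. Then $\chi=\det(I+GN)$ is a nonzero polynomial in $G$, and
$$\Theta=N(I+GN)^{-1},\qquad\Theta_{ji}=\frac1\chi\frac{\partial\chi}{\partial G_{ij}} .$$
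The polynomial $\chi$ is affine in $G_{ij}$. Given the other entries, $\Theta_{ji}$ is therefore either zero or of the form $1/(G_{ij}-\zeta)$ with $\zeta\in\mathbb C$. Hence $\mathbb P(|\Theta_{ji}|>t)\le1/t$ and $\mathbb E|\Theta_{ji}|^{1/2}\le2$.

Finally, $y(z)=\Theta(z)\gamma_0$ with $\gamma_0$ independent of $\Theta$. Thus
$$\mathbb E\|y(z)\|^{1/2}\le\sum_{i,j}\mathbb E|\Theta_{ji}|^{1/2}\,\mathbb E|\gamma_{0,i}|^{1/2}\le2n^2.\qquad\square$$
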